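# SOME WORST-CASE EXAMPLES FOR A LINESEARCH ALGORITHM FOR MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hyperplane projection algorithm of Bao and Khanh for mixed variational inequalities. If the mapping is $\varphi$-pseudomonotone and Lipschitz and the convex term $\varphi$ is Lipschitz, the worst-case number of iterations needed to reach residual $\varepsilon$ has exact order $\varepsilon^{-6}$. This order is attained by linear monotone mappings, in $\mathbb R^5$ for one of the two update rules and in a dimension growing with $1/\varepsilon$ for both. If $\varphi$ is only lower semicontinuous, the algorithm can converge to a non-solution in the plane, so its published convergence theorem needs an additional hypothesis. It suffices that the feasible set has interior points and that $\varphi$ is finite and continuous on it.

*Mathematics Subject Classification.* 65K15, 90C33, 90C60.
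*Key words and phrases.* Mixed variational inequalities, pseudomonotonicity, linesearch, iteration complexity, lower bounds.

## 1. Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, let $F:K\to\mathbb R^n$ be continuous, and let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and finite on $K$. The mixed variational inequality (MVI) asks for $x^*\in K$ with
$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\qquad\forall x\in K.$$
The mapping $F$ is called $\varphi$-pseudomonotone if, for all $x,y\in K$,
$$\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle+\varphi(y)-\varphi(x)\ge0 .$$
A monotone mapping has this property for every $\varphi$.

For $\varphi=0$, the methods of Konnov [7], Iusem and Svaiter [6], and Solodov and Svaiter [11] search a segment for a hyperplane separating the iterate from the solutions. No projection is computed during the search. Bao and Khanh [1, Algorithm 3.1] carried this idea over to (MVI) in order to save evaluations of the resolvent of $\partial\varphi$. Their method reads as follows.

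**Algorithm 1.1.** The parameters are $\lambda\in(0,1)$ and $\rho,L>0$ with $\sigma:=\rho L<1$. Start from $x^0\in K$. Given $x=x^k$, perform three steps.

STEP 1. Compute
$$\bar x=\operatorname*{argmin}_{z\in K}\Big\{\varphi(z)+\frac1{2\rho}\|z-x+\rho F(x)\|^2\Big\},\qquad r=x-\bar x .$$
Stop if the residual $r$ is zero.

STEP 2 (Linesearch). For $t=1,\lambda,\lambda^2,\dots$, put $y=x-tr$ and take any $s\in\partial\varphi(y)$, until
$$\langle F(x)-F(y),r\rangle\le L\|r\|^2+\langle s,r\rangle+\varphi(\bar x)-\varphi(x).\tag{1}$$

STEP 3. Put
$$g=F(y)+s,\quad \gamma=\frac{t\langle g,r\rangle}{\|g\|^2},\quad \tilde x=x-\gamma g,\quad H=\{z:\langle g,z-y\rangle\le0\},$$
and use one of the updates
$$\text{(U1)}\quad x^{k+1}=P_K(\tilde x),\qquad\qquad\text{(U2)}\quad x^{k+1}=P_{K\cap H}(\tilde x).$$

The quantities of iteration $k$ are denoted by $r^k,t_k,y^k,g^k$, and so on.

Theorem 3.1 of [1] asserts convergence to a solution whenever $F$ is $\varphi$-pseudomonotone and a solution exists. No rate is given. For Lipschitz mappings, extragradient-type methods reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations; see Dang and Lan [3] and inequality (11) of [1]. For Algorithm 1.1, inequality (16) of [1] gives $O(\varepsilon^{-4})$ provided that $g^k$ is bounded and $t_k$ is bounded away from zero. Remark 3.2 of [1] states that $t_k=1$ when $F$ is $L$-Lipschitz.

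Lower bounds valid for whole classes of methods are known for related problems; see Diakonikolas [4] for monotone inclusions and Li and Pan [8] for weakly convex minimization. Such bounds cannot detect a loss caused by a particular linesearch. We know of no earlier lower bound for Algorithm 1.1.

We show that the convex term alone can keep $t_k$ of order $\varepsilon$, and that the true exponent is six. Section 2 proves the upper bound, and Sections 3 and 4 give matching examples. Section 5 gives a counterexample to [1, Theorem 3.1] as stated. Section 6 shows how to restore convergence and the exponent four. All our lower bounds concern Algorithm 1.1, not the other two algorithms of [1].

We first record some known facts; compare [1, Lemmas 1.1, 1.2 and Propositions 3.2–3.4]. The map $x\mapsto\bar x$ is continuous, and $r=0$ exactly when $x$ solves (MVI). With $I_K$ the indicator function of $K$, the point $\bar x$ is characterized by
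$$\rho^{-1}r-F(x)\in\partial(\varphi+I_K)(\bar x).\tag{2}$$

**Lemma 1.1.** *Condition (1) implies*
$$\langle F(y)+s,r\rangle\ge\frac{1-\sigma}{\rho}\|r\|^2.\tag{3}$$
*If (3) holds, then every $z\in K\cap H$ satisfies*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-d_k^2,\qquad d_k:=\frac{(1-\sigma)t_k\|r^k\|^2}{\rho\|g^k\|}.\tag{4}$$
*If $F$ is $\varphi$-pseudomonotone, then every solution lies in $K\cap H$.*

*Proof.* By (2), $\langle F(x),r\rangle+\varphi(x)-\varphi(\bar x)\ge\|r\|^2/\rho$. Together with (1) this gives (3).

For $z\in K\cap H$ we have $\langle g,x-z\rangle\ge\langle g,x-y\rangle=\gamma\|g\|^2$. Hence $\|\tilde x-z\|^2\le\|x-z\|^2-\gamma^2\|g\|^2$, and $\gamma\|g\|\ge d_k$ by (3). Neither projection increases the distance to $z$.

Finally, a solution $x^*$ satisfies $\langle g,y-x^*\rangle\ge\langle F(y),y-x^*\rangle+\varphi(y)-\varphi(x^*)\ge0$. □

## 2. An upper bound

For positive numbers $M,G,R,\varepsilon$ we write
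$$\Phi:=\frac{\rho^4M^2G^2R^2}{\varepsilon^6}.$$

**Proposition 2.1.** *Assume that $F$ is $\ell$-Lipschitz, where $\ell\ge L$, and that $\varphi$ is $M$-Lipschitz on $\mathbb R^n$. Then*
$$t_k\ge\frac{\lambda L\|r^k\|}{\ell\|r^k\|+2M}.$$

*Proof.* For $y=x-tr$ and $s\in\partial\varphi(y)$ we have
$$\varphi(\bar x)\ge\varphi(y)-(1-t)\langle s,r\rangle.\tag{5}$$
Therefore
$$\langle s,r\rangle+\varphi(\bar x)-\varphi(x)\ge t\langle s,r\rangle+\varphi(y)-\varphi(x)\ge-2Mt\|r\|.$$
The left side of (1) is at most $\ell t\|r\|^2$. So (1) holds as soon as $t(\ell\|r\|+2M)\le L\|r\|$. □

**Theorem 2.1.** *In the situation of Proposition 2.1, assume that $F$ is $\varphi$-pseudomonotone, that a solution $x^*$ satisfies $\|x^0-x^*\|\le R$, and that $\ell\varepsilon\le M$. If*
$$\|r^k\|>\varepsilon\quad\text{and}\quad\|g^k\|\le G\qquad\text{for }0\le k<N,\tag{6}$$
*then $N\le9\,[\lambda\sigma(1-\sigma)]^{-2}\,\Phi$.*

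*Proof.* For $k<N$, Proposition 2.1 gives $t_k\ge\lambda L\varepsilon/(3M)$. Thus $d_k\ge\lambda\sigma(1-\sigma)\varepsilon^3/(3\rho^2MG)$. By (4), $\sum d_k^2\le R^2$. □

**Remark 2.1.** A bound $G$ is always available. The resolvent is nonexpansive, so $\|y^k-x^*\|\le(1+\rho\ell)R$. One may therefore take $G=M+\|F(x^*)\|+\ell(1+\rho\ell)R$.

In the next two sections we construct runs satisfying (6) with $N\ge c\,\Phi$. It suffices to do so for
$$\rho=\varepsilon=1,\qquad L=\sigma.\tag{7}$$
Indeed, replace $F,\varphi,K,\rho,L$ by $\rho\varepsilon^{-1}F(\varepsilon\,\cdot)$, $\rho\varepsilon^{-2}\varphi(\varepsilon\,\cdot)$, $K/\varepsilon$, $1$, $\sigma$. This divides the iterates by $\varepsilon$ and turns $M,G,R$ into $\rho M/\varepsilon$, $\rho G/\varepsilon$, $R/\varepsilon$. It leaves $\Phi$ unchanged.

In both examples $F$ is linear and skew-symmetric. Hence it is monotone, and the left side of (1) vanishes. Complex spaces carry the real inner product $\langle z,z'\rangle=\operatorname{Re}\sum z_j\overline{z'_j}$.

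## 3. The first example

Assume (7), $G\le M$ and $R\ge13$. Put
$$A=\frac{300}{\lambda(1-\sqrt\lambda)},\qquad\Omega=\frac{13}R,\qquad\theta=\arctan4,\qquad\chi=1-\cos\theta .$$
Note that $0.75<\chi<0.76$ and $3.88<4\sin\theta<3.89$. Let $\tau$ be the smallest power of $\lambda$ with $\tau\ge2A/M$, and put
$$a_1=1-\chi\tau/\sqrt\lambda,\qquad a_2=1-\chi\tau\sqrt\lambda .$$
Throughout this section, $G\ge120A$ and $M$ is sufficiently large in terms of $\lambda$, so that $\tau$ is sufficiently small. The constants in $O(\cdot)$ depend only on $\lambda$.

**Example 3.1.** Write $x=(u,b,w)\in\mathbb C\times\mathbb C\times\mathbb R$. Let
$$K=\{w\ge0\},\qquad F(x)=(i\Omega u,\,4ib,\,0),$$
$$\varphi(x)=\tau(|b|-a_1)_++\Big((10A-1)\tau(|b|-a_2)+\frac G2w\Big)_++\Big(\frac A\tau-10A\tau\Big)(|b|-1)_+ .$$
The function $\varphi$ is convex, with Lipschitz constant at most $A/\tau+G/2\le M$. The origin is a solution, since $F(0)=0$ and $\varphi\ge0=\varphi(0)$.

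*Geometric interpretation.* The slow rotation of $u$ keeps the residual large. The component $b$ rotates just outside the unit circle, where $\varphi$ is steep. The resulting excess of $\varphi(x)$ over $\varphi(\bar x)$ forces the linesearch down to $t=\tau$ or $t=\lambda\tau$. In the second case $g$ has a large component normal to $K$, so the step is very short, and $b$ drifts inward. Before the excess is used up, the first case occurs, and its longer step pushes $b$ outward again.

For $x=(u,b,0)$ put $U=\Omega|u|$, $\beta=|b|$ and
$$E=\frac A\tau(\beta-1)-\sigma\big(U^2+|\beta-e^{-i\theta}|^2\big).$$
Let $S$ be the set of such points with
$$6\le U\le12,\qquad1\le\beta\le2,\qquad0<E\le5A\tau .$$
For small $\tau$, every point of $S$ satisfies
$$0\le\beta-1\le154\tau/A.\tag{8}$$

**Proposition 3.1.** *Let $x\in S$. Then $\|r\|\ge6$. Whichever subgradients are chosen, the linesearch ends with $s=(0,\delta y_b/|y_b|,\nu)$, where $y_b$ is the second component of $y$, in one of two cases:*

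(i) *(long step) $t=\tau$, $\delta=\tau$, $\nu=0$, and $E\le\tau$;*

(ii) *(short step) $t=\lambda\tau$, $\delta=10A\tau$, $\nu=G/2$, and $E>\tau/2$.*

*Proof.* We have $x-F(x)=((1-i\Omega)u,\sqrt{17}e^{-i\theta}b,0)$. The function $\varphi$ does not depend on $u$ and is nondecreasing in $w$. For $w=0$ it is a convex function of $|b|$, whose slope jumps from $10A\tau$ to $A/\tau$ at $|b|=1$. The number $\sqrt{17}\beta-1$ lies between these slopes. Hence
$$\bar x=\big((1-i\Omega)u,\ e^{-i\theta}b/\beta,\ 0\big),\qquad r=\big(i\Omega u,\ (\beta-e^{-i\theta})b/\beta,\ 0\big).$$
Thus $\|r\|\ge U\ge6$ and $\varphi(x)-\varphi(\bar x)=A(\beta-1)/\tau$. Condition (1) becomes
$$\langle s,r\rangle\ge E.\tag{9}$$

At the trial point $y=x-tr$ we have $|y_b|=p(t):=|(1-t)\beta+te^{-i\theta}|$. The function $p$ is convex. For $0\le t\le\tau/\lambda$,
$$p'(t)=-\chi+O(\tau),\qquad p(t)=\beta-\chi t+O(\tau^2).$$
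Since $154/A<\chi\min\{\lambda,1-\sqrt\lambda\}$, it follows from (8) that
$$p(\tau/\lambda)<a_1<p(\tau)<a_2<p(\lambda\tau)<1 .$$
Also $p(\lambda)=|1-\lambda+\lambda e^{-i\theta}|+O(\tau)<a_1$.

By convexity, $p<a_1$ on $[\tau/\lambda,\lambda]$. So $\varphi$ vanishes near the corresponding trial points, $s=0$, and (9) fails. For $t=1$, any $s\in\partial\varphi(\bar x)$ satisfies
$$(1-\lambda)\langle s,r\rangle\le\varphi(x-\lambda r)-\varphi(\bar x)\le0,$$
so (9) fails again.

For $t=\tau$ and $t=\lambda\tau$, the function $\varphi$ is differentiable at $y$ with the stated gradient, and $\langle s,r\rangle=-\delta p'(t)\in[\delta/2,\delta]$. If (9) holds at $t=\tau$, then $E\le\tau$. Otherwise $E>\tau/2$, and (9) holds at $t=\lambda\tau$ because $E\le5A\tau$. □

**Proposition 3.2.** *Let $x\in S$, and mark by $+$ the quantities of the next iterate under (U1). Then $w_+=0$ and*
$$0\le U^2-U_+^2\le288\,\gamma\tau\Omega^2.\tag{10}$$
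*In a long step, $\gamma\le\tau$ and $\frac34A\tau\le E_+-E\le4A\tau$. In a short step, $\gamma\le600\tau/G^2$ and $0\le E-E_+\le6600A^2\tau/G^2$. In both cases $0<E_+\le5A\tau$, and $x_+\in S$ unless $U_+<6$.*

*Proof.* We have $g=((i\Omega+t\Omega^2)u,\ g_b,\ \nu)$, where $g_b=(4i+\delta/p(t))y_b$. With $r_b$ the second component of $r$,
$$|g_b|^2=16+O(\tau),\qquad\langle g_b,r_b\rangle=4\beta\sin\theta-\delta p'(t)=4\sin\theta+O(\tau).$$
Consequently
$$\gamma=t\,\frac{U^2+4\sin\theta+O(\tau)}{U^2+16+\nu^2+O(\tau)}\le t .$$
This gives $\frac34\tau\le\gamma\le\tau$ in a long step and $\gamma\le600\tau/G^2$ in a short step.

The projection onto $K$ only resets $w$ to zero. So
$$U_+^2=\big[(1-\gamma t\Omega^2)^2+\gamma^2\Omega^2\big]U^2,$$
and (10) follows from $\gamma\le t\le\tau$. Since $b=y_b+tr_b$,
$$\beta_+^2-\beta^2=\gamma^2|g_b|^2-2\gamma\big(\delta p(t)+t\langle g_b,r_b\rangle\big)=2\gamma\big(8\gamma-\delta-4t\sin\theta+O(\tau^2)\big).$$
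Now $\beta_++\beta=2+O(\tau)$, and the term of $E$ containing $\sigma$ changes by $O(\gamma\tau)$. Therefore
$$E_+-E=\frac{A\gamma}\tau\big(8\gamma-\delta-4t\sin\theta+O(\tau^2)\big).$$
The last factor lies in $[\tau,4\tau]$ in a long step and in $[-11A\tau,0]$ in a short step. This proves the bounds on $E_+-E$.

A long step starts from $0<E\le\tau$. A short step starts from $E>\tau/2$ and lowers $E$ by less than $\tau/2$, because $G\ge120A$. Hence $0<E_+\le5A\tau$ in both cases. Finally, $E_+>0$ implies $\beta_+>1$, and $\beta_+=1+O(\tau)\le2$. □

**Theorem 3.1.** *There are $c,C>0$, depending only on $\lambda$, with the following property. Let $G\le M$ and $C\varepsilon\le\min\{\rho G,R\}$. Then there exist a half-space $K\subset\mathbb R^5$, a skew-symmetric linear $F$ of norm $4/\rho$, an $M$-Lipschitz convex $\varphi$, and $x^0\in K$ with $\|x^0\|\le R$, such that $0$ solves (MVI) and Algorithm 1.1 with (U1) satisfies (6) for some $N\ge c\,\Phi$. This holds for every choice of subgradients.*

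*Proof.* Assume (7) and use Example 3.1. Take $x^0$ with $w=0$, $U=12$ and $E=\tau$. A suitable $\beta\in(1,2)$ exists by the intermediate value theorem. Then $\|x^0\|^2\le(12R/13)^2+4\le R^2$.

While the iterates stay in $S$, we have $\|r^k\|\ge6$ and $\|g^k\|^2\le161+G^2/4\le G^2$. By Theorem 2.1 there is a first $N$ with $x^N\notin S$. Let $P$ be the number of long steps before that time. Summing the changes of $E$ gives
$$\tfrac34A\tau P-6600A^2\tau N/G^2\le5A\tau,$$
so $P\le7+8800AN/G^2$.

In these $N$ steps $U^2$ falls from $144$ to less than $36$. By (10),
$$108<288\tau^2\Omega^2\Big(P+\frac{600N}{G^2}\Big)\le288\tau^2\Omega^2\Big(7+\frac{9000AN}{G^2}\Big).$$
For small $\tau$ this yields $N\ge c'G^2/(\tau\Omega)^2$ with $c'=c'(\lambda)>0$. Since $\tau<2A/(\lambda M)$ and $\Omega=13/R$, we obtain $N\ge cM^2G^2R^2$. □

## 4. The second example

Example 3.1 uses the update (U1), an active constraint, and a mapping whose norm exceeds $L$. We now remove all three features, at the price of a large dimension. As in the classical lower bounds of Nemirovsky and Yudin [9], $\varphi$ is a maximum of affine functions, and each iteration uncovers new coordinates. Here the new coordinates also return to the rotating component the length that it loses.

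Assume (7) and $G\le M$. Let $\tau$ be the smallest power of $\lambda$ with $\tau\ge5200/(\sigma^2M)$. Put
$$\gamma=\frac{169\tau}{G^2},\qquad\Omega=\frac{13}R,\qquad N=\Big\lfloor\frac1{2\gamma\tau\Omega^2}\Big\rfloor .$$
We take $M,G,R$ so large that $\tau\le\lambda/4$, $\gamma\le\tau/100$ and $\Omega\le\sigma$. Put further
$$\theta=\arctan\sigma,\quad\eta=\frac{\sigma^2\tau}{16},\quad a=1-\eta,\quad\zeta=1-ae^{-i\theta},\quad\kappa=1-i\gamma\sigma(1-\tau\zeta).$$
Then $0<\operatorname{Re}\zeta<1$ and $\sigma/3\le\operatorname{Im}\zeta\le1$. Since $1-\cos\theta\ge\sigma^2/4$,
$$|1-\tau\zeta|^2=(1-\tau\eta)^2-2\tau(1-\tau)a(1-\cos\theta)\le1-2\eta<a^2 .$$
As $|1-\zeta|=a$, convexity gives
$$|1-t\zeta|\le1\quad(0\le t\le1),\qquad|1-t\zeta|<a\quad(\tau\le t<1).\tag{11}$$
Moreover, $\operatorname{Re}\kappa=1-\gamma\sigma\tau\operatorname{Im}\zeta\in(\frac12,1)$ and
$$1-|\kappa|^2=\gamma\sigma\big(2\tau\operatorname{Im}\zeta-\gamma\sigma|1-\tau\zeta|^2\big)\in(0,2\gamma\tau].$$
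So we can define $h>0$ by
$$h^2=\frac{1-|\kappa|^2}{5/4-\operatorname{Re}\kappa}\le8\gamma\tau .$$

Let $K$ be the whole space of points $x=(u,b,w)\in\mathbb C\times\mathbb C^{N+2}\times\mathbb R^N$. Denote the standard bases of the last two factors by $f_{-1},\dots,f_N$ and $e_0,\dots,e_{N-1}$. Let
$$F(x)=(i\Omega u,\,i\sigma b,\,0).$$
We first prescribe the orbit, and then fit $\varphi$ to it. Put
$$u_0=12/\Omega,\qquad u_{k+1}=(1-\gamma\tau\Omega^2-i\gamma\Omega)u_k,$$
$$b_0=\sqrt{1-h^2}\,f_{-1}+hf_0,\qquad b_{k+1}=\kappa b_k-\tfrac h2f_k+hf_{k+1}.$$
For $k<N$ put
$$r_k=(i\Omega u_k,\zeta b_k,0),\qquad\Delta_k=(u_k-u_{k+1},\,b_k-b_{k+1},\,0).$$

**Proposition 4.1.** *For $k\le N$ we have $6\le\Omega|u_k|\le12$ and $\|b_k\|=1$. The coordinate of $b_k$ along $f_j$ is $0$ for $j>k$, equals $h$ for $j=k$, and has modulus at most $h$ for $0\le j<k$. For $k<N$,*
$$\langle\Delta_k,r_k\rangle\le146\gamma,\qquad\tau\langle\Delta_k,r_k\rangle-\|\Delta_k\|^2\ge\tfrac32h^2.\tag{12}$$

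*Proof.* The factor multiplying $u_k$ has modulus in $[1-\gamma\tau\Omega^2,1]$. This gives the bounds on $U_k:=\Omega|u_k|$.

The statements on coordinates follow by induction from $|\kappa|\le1$ and $|\kappa-\frac12|\le1$. If $\|b_k\|=1$, then $\|b_{k+1}\|^2=|\kappa|^2+h^2(\frac54-\operatorname{Re}\kappa)=1$.

Direct computation gives
$$\langle\Delta_k,r_k\rangle=\gamma U_k^2+\gamma\sigma\operatorname{Im}\zeta+\tfrac12h^2\operatorname{Re}\zeta\in[\gamma U_k^2,\,146\gamma],$$
$$\|\Delta_k\|^2\le2\gamma^2U_k^2+2\gamma^2+\tfrac52h^2\le\gamma\tau\,(0.02\,U_k^2+20.02).$$
Hence the difference in (12) is at least $15\gamma\tau\ge\frac32h^2$. □

Let $q_k>0$ be the square root of the difference in (12), and define
$$x_k=\Big(u_k,\ b_k,\ -\sum_{j<k}q_je_j\Big),\qquad y_k(t)=x_k-tr_k,\qquad s_k=\frac1\gamma\Big(0,\ \tfrac h2f_k-hf_{k+1},\ q_ke_k\Big).$$
With $g_k=F(y_k(\tau))+s_k$, these definitions give $x_{k+1}=x_k-\gamma g_k$ and $\|x_k-x_{k+1}\|^2=\tau\langle x_k-x_{k+1},r_k\rangle$. Using (12), we get
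$$\gamma=\frac{\tau\langle g_k,r_k\rangle}{\|g_k\|^2},\qquad\|g_k\|^2\le\frac{146\tau}\gamma\le G^2,\qquad\|s_k\|^2\le\frac{156\tau}\gamma\le G^2.\tag{13}$$
The number $\nu:=\langle s_k,r_k\rangle=h^2\operatorname{Re}\zeta/(2\gamma)$ lies in $(0,1]$ and does not depend on $k$.

**Example 4.1.** Let $\mu=\sqrt{1+\sigma^2}-a\in(0,1)$, and consider the convex function
$$W(x)=\sigma\Omega^2|u|^2+\sigma|\zeta|^2+\frac\nu2+\frac{300}\eta(\|b\|-1).$$
Let $\varphi$ be the maximum of $0$ and the following affine functions, for $0\le j<N$:
$$\begin{aligned}S_j(x)&=\langle s_j,x\rangle-\frac{h^2}{2\gamma}+\frac{\nu\tau}{\sqrt\lambda},\\ Q_j(x)&=\mu\big(\langle e^{-i\theta}b_j,b\rangle-a\big),\\ W_j(x)&=W(x_j)+\langle\nabla W(x_j),x-x_j\rangle .\end{aligned}$$
We have $\|\nabla W(x_j)\|\le24+300/\eta\le M$. Together with (13), this shows that $\varphi$ is $M$-Lipschitz. All of $S_j,Q_j,W_j$ are negative at the origin, so the origin is a solution.

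**Proposition 4.2.** *Let $k<N$. From $x_k$, Algorithm 1.1 produces the residual $r_k$, the vector $g_k$ and the next iterate $x_{k+1}$, for either update and every choice of subgradients.*

*Proof.* We evaluate the affine pieces at $y_k(t)$ for $0\le t\le1$, using (11) and Proposition 4.1.

If $j>k$, then $\langle s_j,y_k(t)\rangle=0$. If $j<k$, then $\gamma\langle s_j,y_k(t)\rangle\le\frac32h^2-q_j^2\le0$. Hence
$$S_j(y_k(t))<0\quad(j\ne k),\qquad S_k(y_k(t))=\nu(\tau/\sqrt\lambda-t).$$
Next, $Q_j(y_k(t))\le\mu(|1-t\zeta|-a)$. This bound is at most $\eta$ at $t=0$, negative on $[\tau,1)$, and zero at $t=1$. Moreover $Q_k(y_k(1))=0$. Finally $W_j\le W$, and $W(y_k(t))\le288+4+1-300<0$ on $[\tau,1]$.

Since $W_k(x_k)=W(x_k)=\sigma\|r_k\|^2+\nu/2$, it follows that
$$\varphi(x_k)=\sigma\|r_k\|^2+\nu/2,\qquad\varphi(y_k(1))=Q_k(y_k(1))=0 .$$
Now $\nabla Q_k=(0,\mu e^{-i\theta}b_k,0)=r_k-F(x_k)$. So (2) shows that $\bar x=y_k(1)$, and (1) becomes $\langle s,r_k\rangle\ge\nu/2$.

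For $\tau/\sqrt\lambda<t<1$, the function $\varphi$ vanishes near $y_k(t)$. Thus $s=0$ at these points, and $\langle s,r_k\rangle\le0$ for every $s\in\partial\varphi(\bar x)$. All trials $t\ge\tau/\lambda$ therefore fail.

At $y_k(\tau)$ only $S_k$ is active, so $s=s_k$ and the test succeeds. By (13), $\tilde x=x_{k+1}$. Both updates fix this point. □

**Theorem 4.1.** *There are $c,C>0$, depending only on $\lambda$ and $\sigma$, with the following property. Let $G\le M$ and $C\varepsilon\le\min\{\rho G,R\}$. Then there exist $n\le C\Phi$, a skew-symmetric linear $F$ of norm $L$ on $K=\mathbb R^n$, an $M$-Lipschitz polyhedral convex $\varphi$, and $x^0$ with $\|x^0\|\le R$, such that $0$ solves (MVI) and Algorithm 1.1 satisfies (6) for some $N\ge c\,\Phi$. This holds for both updates and every choice of subgradients.*

*Proof.* Assume (7) and start Example 4.1 at $x_0$. Then $\|x_0\|^2=(12R/13)^2+1\le R^2$. Propositions 4.1 and 4.2 and (13) give (6). By the choice of $\tau,\gamma,\Omega$, the number $N$ lies between two positive multiples of $M^2G^2R^2$. The real dimension is $3N+6$. □

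**Remark 4.1.** Fix $\lambda,\rho,L,R$ and $G=M$, and let $\varepsilon\to0$. Theorems 2.1, 3.1 and 4.1 and Remark 2.1 show that the worst-case order is exactly $\varepsilon^{-6}$. We do not know whether (U2) attains this order in a fixed dimension.

**Remark 4.2.** In Theorem 4.1 the mapping $F$ is $L$-Lipschitz, yet $t_k$ has order $\varepsilon/(\rho M)$. So Remark 3.2 of [1] does not hold. On the same problem, Algorithm 2.1 of [1] never backtracks. By inequality (11) of [1], it reaches residual $\varepsilon$ with $O(R^2/\varepsilon^2)$ resolvents. Thus the method designed to save resolvents uses order $\varepsilon^{-6}$ of them where $O(\varepsilon^{-2})$ suffice.

## 5. The third example

For fixed $G$, the preceding lower bounds tend to infinity with $M$. This suggests that the algorithm can stall when $\varphi$ is not Lipschitz, even if all subgradients that it uses are bounded. We confirm this with the standard example of a discontinuous closed convex function [10, Section 10]:
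$$\psi(\xi,\eta)=\xi^2/\eta\ \ (\eta>0),\qquad\psi(0,0)=0,\qquad\psi=+\infty\ \text{ elsewhere}.$$

**Example 5.1.** Let $A=200/\lambda^2$ and
$$K=\{(\xi,\eta):\eta\ge\xi^2\},\qquad F=0,\qquad\rho\,\varphi(\xi,\eta)=(2A+3)\xi+A\eta+4\psi(\xi,\eta).$$
Here (MVI) is the minimization of $\varphi$ on $K$. A solution exists, since $\varphi$ is lower semicontinuous and coercive on $K$. The origin is not a solution, since $\rho\varphi(-1,1)=1-A<0=\varphi(0)$.

For $\delta>0$ consider the set
$$D_\delta=\{(\xi,\eta):0<\xi<\delta,\ \ \xi^2\le\eta\le\xi^2+\xi^3\}\subset K,$$
which has nonempty interior. As before, we may assume $\rho=1$ and $L=\sigma$.

**Proposition 5.1.** *As $x=(\xi,\eta)\to0$, we have $r\to(1,-1)$. If $\delta$ is small and $x\in D_\delta$, then $\varphi$ is differentiable at all trial points, and the linesearch ends with $\lambda\xi<t<\frac32\xi$.*

*Proof.* At $z=(-1,1)$ we have $\nabla\varphi(z)+z=(A-3)(2,1)$, which is an inner normal of $K$. So $\bar x=(-1,1)$ for $x=0$, and the first claim follows by continuity.

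Write $r=(a,-b)$, where $a,b\to1$. The trial point $y=(\xi-ta,\ \eta+tb)$ has a positive second coordinate. With $m=y_1/y_2$ we have $\nabla\psi(y)=(2m,-m^2)$ and
$$\langle\nabla\psi(y),r\rangle=\frac{(a+bm)^2-a^2}b,\qquad a+bm=\frac{a\eta+b\xi}{\eta+tb}.$$
The linear part of $\varphi$ cancels in (1), which becomes
$$\Big(\frac{a\eta+b\xi}{\eta+tb}\Big)^2\ge\Theta:=a^2-\frac{b\sigma}4\|r\|^2+b\big(\psi(x)-\psi(\bar x)\big).$$
As $x\to0$ in $D_\delta$, both $\psi(x)$ and $\psi(\bar x)$ tend to $1$. Hence $\Theta\to1-\sigma/2$. So (1) is equivalent to $t\le T$, where
$$T=\frac1b\Big(\frac{a\eta+b\xi}{\sqrt\Theta}-\eta\Big),\qquad\frac T\xi\to\Big(1-\frac\sigma2\Big)^{-1/2}\in(1,\sqrt2).$$
For small $\delta$ we have $T<1$, and the accepted value lies in $(\lambda T,T]$. □

**Theorem 5.1.** *For all admissible $\lambda,\rho,L$ there is $\delta>0$ such that, in Example 5.1, Algorithm 1.1 is well defined from every $x^0\in D_\delta$ and converges to the origin, which is not a solution. This holds for both updates. The vectors $g^k$ are bounded, and $\|r^k\|\to\sqrt2$.*

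*Proof.* Let $x\in D_\delta$, with $\delta$ so small that $|a-1|,|b-1|\le0.01$. At the accepted point, $m=\xi/t-1+o(1)$ uniformly as $\delta\to0$. So we may assume $|m|\le1/\lambda$. Then $g=(2A+3+8m,\ A-4m^2)$ satisfies
$$1.9A\le g_1\le2.1A,\qquad0.9A\le g_2\le A,\qquad0.87A\le\langle g,r\rangle\le1.23A .$$
Hence $\gamma A\ge0.87t/5.41\ge\lambda\xi/7$. For small $\delta$ we obtain
$$\tilde x_1\le(1-\lambda/4)\xi,\qquad\tilde x_2<0 .$$
Also
$$\langle g,\tilde x\rangle=\langle g,y\rangle=\langle g,x\rangle-t\langle g,r\rangle\ge(1.9-1.5\cdot1.23)A\xi>0 .$$
It follows that $\tilde x_1>0$ and that $0$ is an interior point of $H$.

Let $x^+$ be the projection of $\tilde x$ onto $C$, where $C=K$ or $C=K\cap H$. The set $C$ contains $(\alpha,\alpha^2)$ for all small $\alpha\ge0$. For small $\alpha>0$ this point is closer to $\tilde x$ than the origin is, so $x^+\ne0$. Since $0\in C$ and $x_2^+\ge0$,
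$$\|x^+\|^2\le\langle\tilde x,x^+\rangle\le\tilde x_1x^+_1 .$$
Thus $0<x_1^+\le\tilde x_1$.

The point $x^+$ lies on the boundary of $K$. Otherwise, since $\tilde x\in H\setminus K$, we could move $x^+$ toward $\tilde x$ without leaving $C$. Therefore $x^+=(\xi_+,\xi_+^2)\in D_\delta$ with $0<\xi_+\le(1-\lambda/4)\xi$. Induction completes the proof. □

**Remark 5.1.** Example 5.1 meets all the stated hypotheses of [1, Theorem 3.1]. The proof given there uses the boundedness of $\partial\varphi$ on bounded sets. This holds when $\varphi$ is finite on $\mathbb R^n$, but not in general. By Theorem 5.1, it is not enough to require that the selected subgradients be bounded.

## 6. A modified algorithm

All three examples exploit the value $\varphi(x)$ in (1), although estimate (4) needs only the consequence (3).

**Algorithm 6.1.** Proceed as in Algorithm 1.1, but end the linesearch as soon as (3) holds.

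Tests of this form are not new. They appear in Bello Cruz and Díaz Millán [2] and Dinh and Muu [5], under hypotheses that keep the selected subgradients bounded. Theorem 6.1 below needs no such hypothesis.

**Proposition 6.1.** *If $0<t<1$, $y=x-tr$ and $\langle F(x)-F(y),r\rangle\le L\|r\|^2$, then (3) holds for every $s\in\partial\varphi(y)$.*

*Proof.* We have $y-\bar x=(1-t)r$. By (2) and the monotonicity of $\partial(\varphi+I_K)$, we get $\langle s+F(x),r\rangle\ge\|r\|^2/\rho$. Subtracting the assumed inequality gives (3). □

**Remark 6.1.** Let $F$ be $\varphi$-pseudomonotone and $\ell$-Lipschitz with $\ell\ge L$, and let a solution lie within distance $R$ of $x^0$. Then Algorithm 6.1 has $t_k\ge\lambda L/\ell$. By (4), condition (6) implies
$$N\le\Big(\frac{\ell}{\lambda L(1-\sigma)}\Big)^2\frac{\rho^2G^2R^2}{\varepsilon^4}.$$
So the additional factor $(\rho M/\varepsilon)^2$ in $\Phi$ is caused by the test (1).

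**Theorem 6.1.** *Assume that $\operatorname{int}K\ne\emptyset$, that $F$ is $\varphi$-pseudomonotone, and that (MVI) has a solution. Then every infinite sequence generated by Algorithm 6.1 converges to a solution. The same holds for Algorithm 1.1 if the restriction of $\varphi$ to $K$ is continuous.*

*Proof.* By (4), $\{x^k\}$ is bounded and $d_k\to0$. If $\liminf\|r^k\|=0$, some cluster point is a solution, and (4) shows that the whole sequence converges to it. Suppose therefore that $\inf\|r^k\|>0$.

All $x^k$ and $\bar x^k$ lie in a compact convex subset of $K$, on which $F$ is uniformly continuous. For Algorithm 6.1, Proposition 6.1 then gives $\inf t_k>0$. For Algorithm 1.1, inequality (5) gives, for $t<1$,
$$\langle s,r\rangle+\varphi(\bar x)-\varphi(x)\ge\frac{\varphi(y)-\varphi(\bar x)}{1-t}-\big(\varphi(x)-\varphi(\bar x)\big).$$
By the continuity of $\varphi$ on that compact set, the right side tends to $0$ as $t\to0$, uniformly in $k$. So again $\inf t_k>0$. In both cases, $d_k\to0$ forces $\|g^k\|\to\infty$.

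Fix $z\in\operatorname{int}K$ and a closed ball $B\subset\operatorname{int}K$ with centre $z$ and radius $\delta>0$. The function $\varphi$ is bounded above on $B$ and bounded below on bounded sets. Hence there is $C$ such that, for all $k$ and all $w\in B$,
$$\langle g^k,w-y^k\rangle\le\langle F(y^k),w-y^k\rangle+\varphi(w)-\varphi(y^k)\le C .$$
Taking $w=z+\delta g^k/\|g^k\|$ gives $\langle g^k,z-y^k\rangle\le C-\delta\|g^k\|<0$ for large $k$. By (4), the sequence $\|x^k-z\|$ is eventually strictly decreasing.

Any two cluster points of $\{x^k\}$ are thus equidistant from every $z\in\operatorname{int}K$, so they coincide. Let $x^\infty$ be the limit. For each $z\in\operatorname{int}K$ and all large $k$, we have $\|x^k-z\|>\|x^\infty-z\|$. In particular $x^k\ne x^\infty$, and
$$2\langle x^k-x^\infty,z-x^\infty\rangle<\|x^k-x^\infty\|^2 .$$
Let $v$ be a cluster point of the unit vectors $(x^k-x^\infty)/\|x^k-x^\infty\|$. Then $\langle v,z-x^\infty\rangle\le0$ for all $z\in\operatorname{int}K$, and hence for all $z\in K$. Taking $z=x^k$, dividing by $\|x^k-x^\infty\|$ and passing to the limit along the subsequence defining $v$, we obtain $\|v\|^2\le0$. This is a contradiction. □
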